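\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\title{A $\frac43$ gap in the limit laws of $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what a $U$-statistic can converge to when no moment of its kernel is assumed to exist. At the root-$n$ rate, up to a slowly varying factor, either the limit is centered normal and Donsker's theorem holds, or its tail is at least $cx^{-4/3}$. At any regularly varying rate, the limit is either a Gaussian chaos or has a tail between two explicit powers. For every order and every such rate we find the exact set of possible tail exponents.
\end{abstract}

\section{Introduction}

Nasari \cite{nas}, extending Miller and Sen \cite{mil} by a truncation method of Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw}, showed that the pseudo-self-normalized $U$-process has a Wiener limit if the kernel has slightly more than $\frac43$ moments and its projection is attracted to the normal law (cf. Theorem A). What other limits can appear when the moment condition is removed? We show that the exponent $\frac43$ reappears as a property of the limit law. Moved from the kernel to the limit, the $\frac43$ moment condition becomes necessary and sufficient for the Wiener limit (Theorem 1). This is one case of a dichotomy that holds at every regularly varying rate (Theorem 2), and whose exponents are all sharp (Theorem 3).

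For sums, the dichotomy is the classical fact that a stable law is either normal or has a power tail. For higher orders, the results known to us start from a class of kernels and find the limit. It is a Wiener chaos in \cite{rv,dm}, a stable law in \cite{ma,hw,ddms}, and a multiple integral with respect to a L\'evy process in \cite{at}. Later work on Studentization \cite{nas2} and on rates of normal approximation \cite{jlwz} also assumes moments of the kernel. The closest result for arbitrary kernels is that of Gin\'e and Zinn \cite{gz94}: if the order is $m$ and $n^{m/2}U_n$ is stochastically bounded, then the kernel is square integrable and completely degenerate. This settles the fastest rate. We treat the limit laws at all slower rates, where the kernel need not be integrable.

\section{Main results and background}

Let $X_1,X_2,\ldots$ be i.i.d. with values in a measurable space, and let $h$ be any real, measurable, symmetric function of $m\ge1$ arguments. For finite $A\subset\mathbb N$ put
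\[
S(A)=\sum_{I\subset A,\ |I|=m}h(X_I),\qquad S_n=S(\{1,\ldots,n\}),\qquad U_n=\binom nm^{-1}S_n ,
\]
where $X_I=(X_i)_{i\in I}$. Throughout, $\theta$ is a real number, $\ell$ is a positive slowly varying function, $W$ is a standard Wiener process, and $G_1,G_2,\ldots$ are independent standard normal variables. The constants $c,C>0$ may change from line to line. Let $T_k=k(U_k-\theta)/m$ for $k\ge m$, and $T_k=0$ for $k<m$.

\hd{Theorem 1.} \emph{Let $B_n=n^{1/2}\ell(n)$. For any kernel $h$ the following are equivalent.}
\begin{itemize}
\item[(a)] \emph{$T_n/B_n\to_d Z$ for some nonconstant $Z$ with}
\[
\liminf_{x\to\infty}x^{4/3}\,\Pp(|Z|>x)=0 .
\]
\item[(b)] \emph{$T_n/B_n\to_d N(0,\sigma^2)$ for some $\sigma>0$.}
\item[(c)] \emph{$T_{[nt]}/B_n\to_d\sigma W(t)$ on $D[0,1]$ for some $\sigma>0$.}
\end{itemize}

\hd{Remark 1.} The tail condition in (a) holds if $\E|Z|^{4/3}<\infty$. Thus no $U$-statistic has a uniform, Laplace, $\frac32$-stable or noncentered normal limit in (a). Since $W$ is continuous, (c) may be read in the Skorokhod topology or in the sup-norm sense of \cite{nas}.

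\hd{Remark 2.} Suppose that $h$ is integrable with mean $\theta$, and put
\[
\tilde h_1(x)=\E h(x,X_2,\ldots,X_m)-\theta,\qquad V_n^2=\sum_{i\le n}\tilde h_1^2(X_i).
\]
If $\tilde h_1(X_1)$ is in the domain of attraction of the normal law ($DAN$), then $V_n/B_n\to_P1$ for some $B_n=n^{1/2}\ell(n)$, by Raikov's theorem (cf. \cite{ggm}). Theorem 1 then holds with $V_n$ in place of $B_n$, that is, for the pseudo-self-normalized process of \cite{nas}.

\medskip
To treat other rates we need the following notation.

\hd{Definition.} $\mathcal C_d$ is the weak closure of the set of laws of finite sums $\sum_{|K|=d}q_K\prod_{i\in K}G_i$ with real coefficients. For real $\gamma$ and a positive integer $d>2\gamma$, let
\[
\alpha_d=\frac{d}{d-\gamma},\qquad \beta_d=\frac{2}{d+1-2\gamma}.
\]

We have $0<\beta_d\le\alpha_d<2$. The class $\mathcal C_1$ consists of the centered normal laws. By Herry, Malicet and Poly \cite[Theorem 1.2]{hmp}, each member of $\mathcal C_d$ is the law of a polynomial of degree at most $d$ in countably many Gaussian variables.

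\hd{Theorem 2.} \emph{Let $b_n=n^{-\gamma}\ell(n)$ with $\gamma\in\mathbb R$, and suppose that}
\begin{equation}\label{H}
(U_n-\theta)/b_n\to_d Z,\qquad Z\ \mbox{\emph{nonconstant}}.
\end{equation}
\emph{Then there is an integer $d\in\{1,\ldots,m\}$ for which one of the following holds.}
\begin{itemize}
\item[(i)] \emph{$d=2\gamma$ and the law of $Z$ is in $\mathcal C_d$. In particular, $\E Z=0$ and $\E\exp(c|Z|^{2/d})<\infty$ for some $c>0$.}
\item[(ii)] \emph{$d>2\gamma$ and, for all $x\ge1$,}
\[
c\,x^{-\alpha_d}\le\Pp(|Z|>x)\le C\,x^{-\beta_d}.
\]
\end{itemize}

\hd{Theorem 3.} \emph{Let $1\le d\le m$, $d>2\gamma$ and $\kappa\in[\beta_d,\alpha_d]$. There is a $U$-statistic of order $m$ such that $n^\gamma U_n\to_d Z$ and $\Pp(|Z|>x)\sim cx^{-\kappa}$ as $x\to\infty$.}

\hd{Remark 3.} Case (i) occurs for the kernel $x_1\cdots x_d$ and standard normal observations \cite{rv}. Hence, for given $m$ and $\gamma$, the set of values of $\sup\{\nu:\E|Z|^\nu<\infty\}$ over all limits in \eqref{H} is exactly
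\[
\bigcup_{1\le d\le m,\ d>2\gamma}[\beta_d,\alpha_d],
\]
together with $\infty$ when $2\gamma\in\{1,\ldots,m\}$. For $\gamma=\frac12$ and $m\ge2$ this set is $[\frac2m,\frac43]\cup\{\infty\}$. For $\gamma=\frac13$ and $m=2$ it is $[\frac67,\frac65]\cup\{\frac32\}$. In particular, a limit with finite variance is always a Gaussian polynomial, and it forces $2\gamma$ to be an integer.

\hd{Remark 4.} Suppose that $\theta$ in \eqref{H} is replaced by arbitrary constants $\theta_n$. The difference of two independent copies of $U_n$ is a $U$-statistic of pairs of observations, so Theorem 2 applies to the symmetrization of $Z$. By the symmetrization inequalities, the bounds in (ii) and the exponential moment in (i) pass to $Z$. If $d=2\gamma=1$, then $Z$ is normal by Cram\'er's theorem.

\medskip
For comparison, we state the part of Nasari's result that prompted our question.

\hd{Theorem A \cite{nas}.} \emph{If $\E(|h|^{4/3}\log|h|)<\infty$, $\theta=\E h$ and $\tilde h_1(X_1)\in DAN$, then $T_{[nt]}/V_n\to_d W(t)$ on $D[0,1]$.}

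\hd{Remark 5.} The logarithm in Theorem A can be removed by the Marcinkiewicz law of Gin\'e and Zinn \cite{gz92}, and we do not claim that as new. Those arguments apply the Hoeffding decomposition to the kernel, which is not possible here. We instead fix the data and expand the $U$-statistic of a random subsample in the selection variables. Randomization combined with the Paley--Zygmund inequality is used for necessary conditions in \cite{gz94}, Poissonization of symmetric statistics comes from \cite{dm}, and averaging over disjoint subsamples is Hoeffding's device, as used in \cite{pr}.

\medskip
We shall use two known facts about multilinear polynomials $Q(x)=\sum_Kq_K\prod_{i\in K}x_i$ of degree $k\le m$. Write $\|Q\|^2=\sum_Kq_K^2$.

\hd{Lemma 1.} (a) (Hypercontractivity, cf. \cite[Chapter 3]{dg}.) \emph{If the inputs are independent Rademacher variables, or independent standard normal variables, then $(\E|Q|^\nu)^{1/\nu}\le(\nu-1)^{k/2}\|Q\|$ for $\nu\ge2$. Hence, by the Paley--Zygmund inequality,}
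\[
\Pp(|Q|\ge\|Q\|/2)\ge\delta:=9^{1-m}/16 .
\]
(b) (Invariance, \cite[Theorem 2.1]{moo}.) \emph{Let $\zeta_i$ be i.i.d. with mean $0$, variance $1$ and a finite third moment. If $q_\emptyset=0$, $\|Q\|=1$ and $\max_i\sum_{K\ni i}q_K^2\le\tau\le1$, then}
\[
\sup_x|\Pp(Q(\zeta)\le x)-\Pp(Q(G)\le x)|\le C\tau^{1/(8m)},
\]
\emph{where $C$ depends only on $m$ and $\E|\zeta_1|^3$.}

\hd{Proof of Theorem 2.} Replacing $h$ by $h-\theta$, we take $\theta=0$. Let $N(\cdot)$ be a unit rate Poisson process independent of the $X_i$. Put $g(\lambda)=\lambda^mb_{[\lambda]}/m!$, which is regularly varying with index $m-\gamma$. Since $N(\lambda)/\lambda\to1$, \eqref{H} gives
\[
Z(\lambda):=S_{N(\lambda)}/g(\lambda)\to_d Z\qquad(\lambda\to\infty).
\]
Let $\Pi=\{1,\ldots,N(\lambda)\}$. We call $(X_i)_{i\in\Pi}$ the sample, and write $\Pp_*$ and $\E_*$ for probability and expectation given the sample. For $K\subset\Pi$ with $|K|\le m$ define
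\[
a_K=\frac1{g(\lambda)}\sum_{K\subset I\subset\Pi,\ |I|=m}h(X_I),\qquad
w_k=\sum_{|K|=k}a_K^2,\qquad w=\sum_{k=0}^mw_k .
\]
We write $w_k(\lambda)$ when the intensity matters. Note that $a_\emptyset=Z(\lambda)$.

For $0<p\le\frac12$ let $\varepsilon_i$ be i.i.d. Bernoulli($p$) variables independent of the sample, and put
\[
A=\{i\in\Pi:\varepsilon_i=1\},\quad s=\frac{1-p}{p},\quad
\eta_i=\frac{\varepsilon_i}{p}-1,\quad \zeta_i=\frac{\eta_i}{\sqrt s}.
\]
The $\zeta_i$ have mean $0$ and variance $1$. Products over $i\in K$ are denoted by $\varepsilon_K,\eta_K,\zeta_K$. All $o_P(1)$ terms refer to $\lambda\to\infty$ with $p$ fixed. Expanding $\varepsilon_I=p^m\prod_{i\in I}(1+\eta_i)$ gives
\begin{equation}\label{F}
F_p:=\frac{S(A)}{p^mg(\lambda)}=\sum_Ka_K\eta_K,\qquad
\E_*F_p^2=\sum_{k=0}^ms^kw_k .
\end{equation}
On the other hand, $(X_i)_{i\in A}$ is a Poisson sample of intensity $p\lambda$, so
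\begin{equation}\label{lim}
p^\gamma F_p\to_d Z .
\end{equation}

When $p=1/r$ for an integer $r\ge2$, we may split $\Pi$ into $r$ classes by independent uniform labels, and form $F^{(1)},\ldots,F^{(r)}$ by taking each class in turn as $A$. Given the sample, each $F^{(i)}$ has the conditional law of $F_{1/r}$. Unconditionally the $F^{(i)}$ are independent, because the classes are independent Poisson samples.

For $p=\frac12$ the $\eta_i$ are Rademacher variables, so Lemma 1(a) gives $\delta\,\Pp(w\ge4x^2)\le\Pp(|F_{1/2}|\ge x)$. By \eqref{lim},
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_{\lambda\to\infty}\Pp(w>R)=0 .
\end{equation}
Fix $R_0$ and $\lambda_0$ such that $\Pp(w>R_0)\le\frac14$ for $\lambda\ge\lambda_0$.

\emph{Let $d$ be the largest $k$ for which $w_k$ does not tend to $0$ in probability.} It exists because $w_0\to_d Z^2$. We show that this $d$ has the stated properties.

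\hd{Lemma 2.} \emph{We have $d\ge1$ and $d\ge2\gamma$. Moreover, for fixed $p$, $w_d(p\lambda)$ has the law of}
\begin{equation}\label{thin}
p^{2\gamma-d}\,Y+o_P(1),\qquad\mbox{\emph{where}}\quad
Y=\sum_{|K|=d}a_K^2\prod_{i\in K}(1+\eta_i).
\end{equation}

\hd{Proof.} Suppose that $d=0$ and take $r=2$. By \eqref{F}, both $F^{(1)}$ and $F^{(2)}$ equal $a_\emptyset+o_P(1)$. This is impossible, since they are independent and have a nonconstant limit.

Let $a'_K$, $K\subset A$, be the coefficients formed from the sample $(X_i)_{i\in A}$ with the normalization $g(p\lambda)$. For $|K|=d$, expanding $\varepsilon_{I\setminus K}$ gives
\[
a'_K=\frac{p^{m-d}g(\lambda)}{g(p\lambda)}\,(a_K+e_K),\qquad
e_K=\sum_{L\supsetneq K}a_L\eta_{L\setminus K}.
\]
The prefactor tends to $p^{\gamma-d}$, and
\[
\E_*\sum_{K\subset\Pi,\ |K|=d}e_K^2=\sum_{k>d}\binom kds^{k-d}w_k=o_P(1).
\]
By \eqref{tight} and the Cauchy--Schwarz inequality,
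\[
\sum_{K\subset A,\ |K|=d}(a'_K)^2=p^{2\gamma-2d}\sum_{|K|=d}a_K^2\varepsilon_K+o_P(1),
\]
which is \eqref{thin}. Since $Y\ge0$ and $\E_*Y=w_d$, it follows that for all $x,R>0$,
\[
\limsup_{\lambda\to\infty}\Pp(w_d>x)\le\limsup_{\lambda\to\infty}\Pp(w>R)+2Rp^{2\gamma-d}/x .
\]
If $d<2\gamma$, letting $p\to0$ and then $R\to\infty$ gives $w_d\to_P0$, a contradiction. $\Box$

\medskip
Next we measure how much of $w_d$ is carried by a few observations. Put
\[
M_k=\max_{|K|=k}\ \sum_{L\supset K,\ |L|=d}a_L^2\quad(0\le k\le d),\qquad M_{d+1}=0,
\]
an empty maximum being $0$. As $M_0=w_d$, there is a largest $j\in\{0,\ldots,d\}$ for which $M_j$ does not tend to $0$ in probability.

\hd{Lemma 3.} \emph{There are $c,p_0>0$ such that}
\begin{equation}\label{low}
\Pp\big(|Z|\ge c\,p^{\gamma-(d+j)/2}\big)\ge c\,p^j\qquad(0<p\le p_0).
\end{equation}

\hd{Proof.} By \eqref{tight} there are $\rho,R>0$ and a sequence $\lambda\to\infty$ along which the event $\Omega=\{M_j\ge\rho^2,\ w\le R\}$ has probability at least $\rho$. None of these depends on $p$. We work along this sequence and on $\Omega$.

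Let $K$ be the lexicographically first set attaining $M_j$, and let $D=\{K\subset A\}$, so that $\Pp_*(D)=p^j$. On $D$ we have $\eta_i=s$ for $i\in K$. Thus, on $D$,
\[
F_p=s^{(d+j)/2}Q(\zeta)+\Delta,\qquad
Q(\zeta)=\sum_{L\supset K,\ |L|=d}a_L\zeta_{L\setminus K},
\]
where $\Delta$ collects the other terms $a_L\eta_L$ of \eqref{F}.

Group the terms of $\Delta$ according to $k=|L|$ and $J=L\cap K$. Under $\Pp_*(\cdot\,|D)$, a group has $L^2$ norm at most $s^{(k+|J|)/2}\sqrt{w_k}$. For $k>d$ this is $o_P(1)$. For $k\le d$ we have $k+|J|\le d+j-1$, because $(k,J)\ne(d,K)$. There are at most $(m+1)2^m$ groups, and $s\ge1$. Chebyshev's inequality therefore gives
\[
\Pp_*\Big(|\Delta|>\frac\rho4s^{(d+j)/2}\ \Big|\ D\Big)\le\frac{C_mR}{\rho^2s}+o_P(1),
\]
with $C_m$ depending only on $m$. Choose $p_0\le\frac12$ so that the first term on the right is at most $\delta/2$ for $p\le p_0$.

The polynomial $Q$ involves only the $\zeta_i$ with $i\notin K$, and $\|Q\|^2=M_j\ge\rho^2$. If $j=d$, it is a constant of modulus at least $\rho$. If $j<d$, it has no constant term, and the squared coefficients of the monomials containing any one variable sum to at most $M_{j+1}=o_P(1)$. In that case we apply Lemma 1(b) to $Q/\|Q\|$, and Lemma 1(a) to $Q(G)$. In both cases,
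\[
\Pp_*(|Q(\zeta)|\ge\rho/2\mid D)\ge\delta-o_P(1).
\]
Consequently, along our sequence,
\[
\liminf\Pp\Big(|F_p|\ge\frac\rho4s^{(d+j)/2}\Big)\ge\frac{\rho\delta}{2}\,p^j .
\]
As $s\ge1/(2p)$, \eqref{low} follows from \eqref{lim} and the portmanteau theorem for closed sets. $\Box$

\hd{The case $d>2\gamma$.} The threshold in \eqref{low} tends to infinity as $p\to0$. Hence $j\ge1$, and \eqref{low} gives
\[
\Pp(|Z|>x)\ge c\,x^{-2j/(j+d-2\gamma)}\qquad(x\ge1).
\]
The exponent $2j/(j+d-2\gamma)$ increases with $j$ and equals $\alpha_d$ at $j=d$. This proves the lower bound in (ii).

For the upper bound take $p=1/r$. By \eqref{F}, $\E_*(F^{(i)})^2\le r^dw+o_P(1)$. With $y=2\sqrt{R_0}\,r^{(d+1)/2}$, a conditional union bound yields
\[
\limsup_{\lambda\to\infty}\Pp\Big(\max_{i\le r}|F^{(i)}|>y\Big)\le\frac14+\frac{r^{d+1}R_0}{y^2}=\frac12 .
\]
By independence and \eqref{lim}, $\Pp(|Z|\le r^{-\gamma}y)^r\ge\frac12$. Therefore
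\[
\Pp\big(|Z|>2\sqrt{R_0}\,r^{1/\beta_d}\big)\le1-2^{-1/r}\le1/r
\]
for all integers $r\ge2$, which completes the proof of (ii).

\hd{The case $d=2\gamma$.} We first find a sequence along which $M_1\to_P0$. Take $p=\frac12$ in \eqref{thin}. Then $0\le Y\le2^dw_d$ and $\E_*Y=w_d$. The coefficient of $\eta_i$ in $Y$ is $\sum_{K\ni i,\,|K|=d}a_K^2$, so the conditional variance of $Y$ is at least $M_1^2$. Taylor's formula gives
\[
\E_*e^{-Y}\ge e^{-w_d}+\tfrac12e^{-2^dw_d}M_1^2 .
\]
Hence $\psi(\lambda)=\E e^{-w_d(\lambda)}$ satisfies
\[
\psi(\lambda/2)-\psi(\lambda)\ge\tfrac12\E\big(e^{-2^dw_d}M_1^2\big)-o(1).
\]
Since $\psi$ is bounded, $\liminf_l\,(\psi(2^{l-1})-\psi(2^l))\le0$. In view of \eqref{tight}, there is a sequence $\lambda_l\to\infty$ along which $M_1\to_P0$.

Let $Q_\lambda(x)=\sum_{|K|=d}a_K\prod_{i\in K}x_i$, and let $\mu_\lambda\in\mathcal C_d$ be the conditional law of $Q_\lambda(G)$, where $G$ is independent of the sample. We claim that, along any sequence on which $M_1\to_P0$,
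\begin{equation}\label{mu}
\int\varphi\,d\mu_\lambda\to_P\E\varphi(Z)\qquad\mbox{for all }\varphi\in C_c^\infty(\mathbb R).
\end{equation}
Take $p=1/r$. First, $\int\varphi\,d\mu_\lambda-\E_*\varphi(Q_\lambda(\zeta))\to_P0$. Indeed, for any $\epsilon>0$, Lemma 1(b) applies on $\{w_d\ge\epsilon\}$, while on $\{w_d<\epsilon\}$ both terms are within $\|\varphi'\|_\infty\sqrt\epsilon$ of $\varphi(0)$. Second, since $2\gamma=d$,
\begin{align*}
\E_*\big(p^\gamma F_p-Q_\lambda(\zeta)\big)^2
&=\big(1-(1-p)^{d/2}\big)^2w_d+p^d\sum_{k\ne d}s^kw_k\\
&\le m^2w/r+o_P(1).
\end{align*}
Third,
\[
\E_*\varphi(p^\gamma F_p)=\E_*\Big(\frac1r\sum_{i\le r}\varphi(p^\gamma F^{(i)})\Big).
\]
By independence of the $F^{(i)}$ and Jensen's inequality, this variable has variance at most $\|\varphi\|_\infty^2/r$. Its mean tends to $\E\varphi(Z)$. The three estimates give
\[
\limsup\E\Big|\int\varphi\,d\mu_\lambda-\E\varphi(Z)\Big|
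\le C_\varphi\Big(r^{-1/2}+\limsup\E\min\big(1,m\sqrt{w/r}\big)\Big).
\]
Letting $r\to\infty$ and using \eqref{tight} proves \eqref{mu}.

Along a subsequence of $(\lambda_l)$, \eqref{mu} holds almost surely for a countable convergence determining family of functions $\varphi$. Fixing one outcome, we see that the law of $Z$ is the weak limit of the laws of $Q_l(G)$, for some deterministic multilinear forms $Q_l$ of degree $d$. So it belongs to $\mathcal C_d$. By Lemma 1(a), the norms $\|Q_l\|$ are bounded and $(\E|Q_l(G)|^\nu)^{1/\nu}\le C\nu^{d/2}$ for all $\nu\ge2$. Hence $\E Z=0$ and $\E\exp(c|Z|^{2/d})<\infty$. This proves Theorem 2. $\Box$

\hd{Proof of Theorem 1.} Clearly (c) implies (b), and (b) implies (a). Assume (a), take $\theta=0$, and apply the preceding proof with $b_n=mB_n/n$ and $\gamma=\frac12$. For $d\ge2$ we have $\alpha_d=2d/(2d-1)\le\frac43$, so (ii) would contradict (a). Hence $d=1$ and $Z$ is $N(0,\sigma^2)$ with $\sigma>0$.

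If $j=1$, then \eqref{low} gives $\Pp(|Z|>x)\ge cx^{-2}$, which is false. So $j=0$, and \eqref{mu} holds as $\lambda\to\infty$ without passing to a subsequence. Since $\mu_\lambda=N(0,w_1)$, we obtain
\begin{equation}\label{lin}
w_1\to_P\sigma^2,\qquad\max_ia_{\{i\}}^2\to_P0,\qquad w_k\to_P0\quad(k\ge2).
\end{equation}
We deduce (c) in two steps.

\emph{Step 1: convergence away from $0$.} Give the indices in $\Pi$ independent marks $\tau_i$, uniform on $[0,1]$, and put
\[
A(u)=\{i\in\Pi:\tau_i\le u\},\qquad\eta_i(u)=u^{-1}\mathbf 1(\tau_i\le u)-1 .
\]
The processes $S(A(u))$ and $S_{N(\lambda u)}$, $0\le u\le1$, have the same law. As in \eqref{F},
\[
S(A(u))=u^mg(\lambda)\sum_Ka_K\eta_K(u).
\]
The $\eta_i(u)$ are independent martingales as $u$ decreases, so their products are martingales too. By Doob's inequality, for $0<v<1$ and any $k_0\ge0$,
\begin{equation}\label{doob}
\E_*\sup_{v\le u\le1}\Big(\sum_{|K|\ge k_0}a_K\eta_K(u)\Big)^2\le4v^{-m}\sum_{k\ge k_0}w_k .
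\end{equation}
Taking $k_0=2$ and using \eqref{lin}, we get, uniformly on $[v,1]$,
\[
\frac{S(A(u))}{u^{m-1}g(\lambda)}=uZ(\lambda)+\sum_{i\in\Pi}a_{\{i\}}\big(\mathbf 1(\tau_i\le u)-u\big)+o_P(1).
\]
For deterministic weights whose squares sum to $\sigma^2+o(1)$ and whose largest modulus tends to $0$, the weighted empirical process on the right converges to $\sigma$ times a Brownian bridge \cite[Section 3.3]{sw}. By \eqref{lin}, this convergence holds conditionally on the sample, in probability. It therefore holds jointly with $Z(\lambda)\to_d Z$, the bridge being independent of $Z$. Thus
\[
\Xi_\lambda(u):=\frac{S_{N(\lambda u)}}{u^{m-1}g(\lambda)}\to_d\sigma W(u)\quad\mbox{on }D[v,1],\ \mbox{for each }v\in(0,1).
\]
Let $\Gamma_k$ be the $k$th jump time of $N$, and let $u_n(t)=\Gamma_{[nt]}/(2n)$. Almost surely $u_n(t)\to t/2$ uniformly. Also, for $[nt]\ge m$,
\[
\frac{T_{[nt]}}{B_n}=\frac{[nt]\,\Gamma_{[nt]}^{m-1}}{m!\binom{[nt]}m}\cdot\frac{B_{2n}}{B_n}\cdot\Xi_{2n}(u_n(t)).
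\]
The first factor tends to $1$ uniformly on $[v,1]$, and the second tends to $\sqrt2$. Hence $T_{[nt]}/B_n$ converges on $D[v,1]$ to $\sqrt2\,\sigma W(t/2)$, which has the law of $\sigma W$.

\emph{Step 2: small times.} It remains to show that, for each $x>0$,
\begin{equation}\label{small}
\lim_{v\to0}\limsup_{n\to\infty}\Pp\Big(\max_{k\le vn}|T_k|>xB_n\Big)=0 .
\end{equation}
Using \eqref{doob} with $k_0=0$ on each interval $[2^{-l-1},2^{-l}]$, we find
\begin{equation}\label{sup}
\E_*\sup_{u\le1}S(A(u))^2\le g(\lambda)^2w\sum_{l\ge0}4\cdot2^{-2lm}2^{(l+1)m}\le2^{m+3}g(\lambda)^2w .
\end{equation}
Let $H(\lambda)=\max_{k\le N(\lambda)}|S_k|$. For $\lambda\ge\lambda_0$ and an integer $r\ge1$, consider the marked sample of intensity $r\lambda$, and put
\[
H_i=\sup_{(i-1)/r\le u\le i/r}\big|S\big(A(u)\setminus A((i-1)/r)\big)\big|,\qquad i\le r .
\]
These are independent copies of $H(\lambda)$. Given the sample they are identically distributed, and $H_1\le\sup_u|S(A(u))|$. By \eqref{sup} and a conditional union bound,
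\[
\Pp\Big(\max_{i\le r}H_i>C\sqrt r\,g(r\lambda)\Big)\le\frac14+\frac{2^{m+3}R_0}{C^2}\le\frac12
\]
for a constant $C$ that depends on neither $r$ nor $\lambda$. By independence,
\[
\Pp\big(H(\lambda)>C\sqrt r\,g(r\lambda)\big)\le1/r .
\]
Potter's bounds give $g(r\lambda)\le Cr^mg(\lambda)$ for large $\lambda$ and all $r$. Moreover, $\Pp(N(2n)\ge n)\to1$, and $N$ is independent of the $X_i$. So there is an $n_0$ such that, with $\nu=1/(m+1)$,
\[
\Pp\Big(\max_{k\le n}|S_k|>y\,g(n)\Big)\le Cy^{-\nu}\qquad(y>0,\ n\ge n_0).
\]
Fix a large $l_0$. For $l>l_0$ and $2^{l-1}<k\le2^l\le n$ we have $|T_k|\le C|S_k|B_{2^l}/g(2^l)$, and Potter's bounds give $B_{2^l}/B_n\le C(2^l/n)^{1/4}$. Thus, for $v\le\frac12$,
\[
\Pp\Big(\max_{2^{l_0}<k\le vn}|T_k|>xB_n\Big)\le Cx^{-\nu}\sum_{l:\,2^l\le2vn}(2^l/n)^{\nu/4}\le Cx^{-\nu}v^{\nu/4}.
\]
The finitely many $k\le2^{l_0}$ are negligible because $B_n\to\infty$. This proves \eqref{small}, and hence (c). $\Box$

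\hd{Proof of Theorem 3.} Averaging a kernel of order $d$ over the $d$-subsets of $m$ arguments does not change its $U$-statistic. So we may take $m=d$.

\emph{The endpoint $\kappa=\alpha_d$.} We use the point process method, as in \cite{ddms}. Let the $X_i$ be uniform on $\mathbb R/\mathbb Z$, choose $f$ so that $\xi=f(X_1)$ is symmetric $\kappa$-stable, and put
\begin{equation}\label{circle}
h(x_1,\ldots,x_d)=f(x_1+\cdots+x_d).
\end{equation}
Let $M=\binom nd$ and $\xi_I=M^{-1/\kappa}h(X_I)$. The $\xi_I$ are pairwise independent, since for $i\in I\setminus J$ the sum over $I$ is uniform given all observations other than $X_i$. Also, $\xi_I$ is independent of the family of all $\xi_J$ with $J\cap I=\emptyset$.

If $E$ is a Borel set bounded away from $0$, then $\Pp(\xi_I\in E)=O(1/M)$. By the Chen--Stein bound \cite[Theorem 1]{agg} and pairwise independence, the total variation distance between the law of $\sum_I\mathbf 1(\xi_I\in E)$ and the Poisson law with the same mean is at most
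\[
C\sum_{I\cap J\ne\emptyset}\Pp(\xi_I\in E)\,\Pp(\xi_J\in E)=O(n^{2d-1}M^{-2})=O(1/n).
\]
By Kallenberg's criterion \cite[Proposition 3.22]{res}, the point process of the $\xi_I$ on $[-\infty,\infty]\setminus\{0\}$ has the same Poisson limit as that of $M$ independent copies of $M^{-1/\kappa}\xi$. So, for each $\epsilon>0$, $\sum_I\xi_I\mathbf 1(|\xi_I|>\epsilon)$ has the same limit law as in the independent case. In both cases the remaining sum has mean $0$ and variance at most $C\epsilon^{2-\kappa}$. Hence $M^{-1/\kappa}S_n\to_d\xi$. Since $d/\kappa-d=-\gamma$, the sequence $n^\gamma U_n$ converges to a positive multiple of $\xi$.

\emph{The range $\beta_d\le\kappa<\alpha_d$.} Here $d\ge2$. Put $\kappa_1=\kappa$, and define $\kappa_2=\cdots=\kappa_d$ by $\sum_k1/\kappa_k=d-\gamma$. The bounds on $\kappa$ say exactly that $\kappa<\kappa_2\le2$. Let $X_i=(\xi_{i1},\ldots,\xi_{id})$ have independent symmetric stable coordinates with indices $\kappa_1,\ldots,\kappa_d$, and let
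\[
h(X_1,\ldots,X_d)=\sum_\pi\prod_{k=1}^d\xi_{\pi(k),k},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,d\}$. By inclusion--exclusion, $S_n-\prod_k\sum_{i\le n}\xi_{ik}$ is a fixed linear combination of the products
\[
\prod_{J\in\mathcal P}\ \sum_{i\le n}\ \prod_{k\in J}\xi_{ik},
\]
where $\mathcal P$ runs over the partitions of $\{1,\ldots,d\}$ having a block with at least two elements. For such a block $J$, the variable $\prod_{k\in J}\xi_{ik}$ is symmetric and has all moments of order below $\min_{k\in J}\kappa_k$. Since every $1/\kappa_k\ge\frac12$, the Marcinkiewicz--Zygmund law shows that its sum over $i\le n$ is $o_P(n^{\sum_{k\in J}1/\kappa_k})$. A singleton block $\{k\}$ contributes $O_P(n^{1/\kappa_k})$. Therefore
\[
n^\gamma U_n\to_d d!\,\xi_{11}\cdots\xi_{1d}.
\]
The product $\xi_{12}\cdots\xi_{1d}$ has a finite moment of some order greater than $\kappa$. By Breiman's lemma \cite{br}, the tail of the limit is asymptotic to $cx^{-\kappa}$. $\Box$

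\medskip
Finally, we show that $\frac43$ cannot be lowered in the pseudo-self-normalized form of Theorem 1, even when the projection is bounded.

\hd{Example.} Let $X_i=(X_i',X_i'')$ have independent coordinates, with $X_i'$ Rademacher and $X_i''$ uniform on $\mathbb R/\mathbb Z$. Take $f$ as in \eqref{circle} with $\kappa=\frac43$, and let
\[
h(x,y)=x'+y'+f(x''+y'').
\]
This kernel has all moments of order below $\frac43$. We have $\theta=0$, $\tilde h_1(x)=x'$ and $V_n=\sqrt n$. By the proof of Theorem 3,
\[
\frac n2\cdot\frac{U_n}{V_n}\to_d G_1+2^{-3/4}\xi,
\]
where $\xi$ is symmetric $\frac43$-stable and independent of $G_1$. The limit is not normal, and its tail is asymptotic to $cx^{-4/3}$.

\end{document}
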